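# Limits of group robustness under noisy labels: tight round bounds for reweighting linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to protect minority groups is to train a model, reweight the data according to its outputs, and train again. For noisy labels, Oh et al. (2022) proposed reweighting by predictive entropy instead of loss. They proved that entropy selects the intended samples when the features are conditionally independent. We determine what reweighting can achieve without independence. As in their analysis, we use affine models, population risk and symmetric label noise of rate $\eta$. We assume that an affine core feature predicts the clean label with magnitude in $[\gamma,1]$, and that every group has mass at least $\rho/2$. A round may train any number of models, and the final classifier may combine their outputs arbitrarily.

For squared loss and weights that ignore the observed label, $\Theta(1/\sqrt{\gamma\rho})$ rounds are necessary and sufficient, in the worst case, for worst-group accuracy $3/4$. Entropy attains this bound, and neither ensemble disagreement nor Bayesian posterior variance improves it. If the weights may use the observed label, and outputs are read to an accuracy of order $\gamma\rho$, the answer for $\rho\le\eta\le0.4$ is $\sqrt{\eta/(\gamma\rho)}$ up to logarithmic factors. In this setting, at a constant noise rate, entropy is therefore a nearly optimal criterion, but no criterion makes two training stages enough.

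## 1 Introduction

Empirical risk minimization often relies on a spurious attribute and then fails on the small groups where that attribute disagrees with the label. Two-stage methods address this without group annotations. An *identification model* scores the samples, and a *debiased model* is trained with the high-scoring samples upweighted. Just Train Twice (JTT; Liu et al., 2021) upweights the misclassified samples.

Under label noise, many misclassified samples are simply mislabeled. The ENtropy-based Debiasing (END) framework of Oh et al. (2022) therefore scores by predictive entropy. Their theory concerns the population least-squares model on many conditionally independent binary features. It shows that high-entropy samples carry few spurious cues, whereas high-loss samples over-represent flipped labels. They suggest that better uncertainty estimates, in particular epistemic ones, could strengthen the method.

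That theory covers only the identification stage, in a regime where the first model already has exponentially small error. We ask: **when a perfect linear classifier exists but the first model misses it, how much can any selection criterion help?** We measure this by the number of training rounds needed, keeping their setting of affine models and population risk. We make three contributions.

1. **A lower bound for uncertainty.** We construct a distribution on which the most uncertain samples are all minority samples. Nevertheless, least-squares schemes whose weights depend only on earlier predictions need $\Omega(1/\sqrt{\gamma\rho})$ rounds. A variant gives the same bound when posterior variances are available (Theorem 1).
2. **A lower bound for all output-based criteria.** When outputs have finite accuracy, using the observed labels saves at most a factor $1/\sqrt\eta$. Using a convex loss of condition number $K$ saves at most a further factor $\sqrt K$. Both statements hold up to a logarithm (Theorem 2).
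3. **Matching upper bounds for squared loss.** Entropy alone gives error $O(1/(\gamma T^2))$ after $T$ rounds (Theorem 3). For $\eta\ge\rho$, the factor $1/\sqrt\eta$ can be gained up to logarithms (Theorem 4).

## 2 Related works

**Group robustness: selecting samples.** Besides loss and entropy, disagreement between models has been used to upsample minority data (LaBonte et al., 2023). Zhai et al. (2023) show that reweighting can leave overparameterized models essentially unchanged. Chatterji et al. (2022) prove lower bounds governed by the number of minority samples. Our obstruction is different: it persists with infinite data, and it concerns the number of retraining stages.

**Noisy label robustness: repeated convex fits.** Long and Servedio (2010) show that minimizing a convex potential can fail under symmetric noise. Diakonikolas et al. (2019) alternate convex fits with confidence thresholding to learn under Massart noise. Chen et al. (2020) cast that problem as a game against label-independent reweightings. Testing a fit against the true separator on a reweighted region is an idea we take from these two papers.

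The closest algorithm to ours is LSBoost (Globus-Harris et al., 2023), which regresses on the level sets of the current predictor. For a bounded class, it reaches multicalibration error $\alpha$ in $O(1/\alpha)$ rounds. The scheme in Theorem 3 is a variant of it. Our contribution there is the $1/(\gamma T^2)$ rate and its optimality.

**Lower bounds on rounds.** Lower bounds for parallel boosting (Karbasi and Larsen, 2024; Lyu et al., 2024) use an adversarial weak learner. Ours hold when the learner is the risk minimizer. Our construction adapts the tridiagonal chain used in lower bounds for first-order optimization (Nesterov, 2004). Here the chain must withstand a complete refit under arbitrary weights, rather than one gradient step.

## 3 Preliminary: worst-group accuracy and reweighting schemes

Let $(\mathbf x,z)$ have finite support in $\mathbb R^d\times\{-1,1\}$. The observed label $y$ equals $-z$ with probability $\eta<1/2$, independently of everything else, and equals $z$ otherwise. Error and accuracy are measured against $z$.

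A distribution belongs to $\mathcal C(\gamma)$ if some affine *core feature* $h$ satisfies
$$\gamma\le z\,h(\mathbf x)\le1 .$$
It belongs to $\mathcal C(\gamma,\rho)$ if it is also partitioned into groups, each of probability at least $\rho/2$. Throughout, $0<\gamma,\rho\le1/4$.

**Definition 1 (Reweighting scheme).** A scheme trains finitely many affine models in each of $T$ rounds. The *record* $r(\mathbf x)$ lists the outputs at $\mathbf x$ of all models from earlier rounds. Each model minimizes
$$\mathbb E\big[w(r(\mathbf x),y)\,\ell(f(\mathbf x),y)\big]$$
for some weight function $w\ge0$, with ties broken by least coefficient norm. The final classifier is any function of the final record. The scheme is *label-blind* if its weights do not depend on $y$.

The weight functions and the final classifier may be chosen with full knowledge of the distribution and the groups. Our lower bounds therefore allow any tuning on validation data. Our upper bounds use no group information.

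The entropy used by Oh et al. is a decreasing function of $|f(\mathbf x)|$. Hence the least-squares version of END is a label-blind two-round scheme. JTT is a two-round scheme that is not label-blind.

A scheme has *tolerance* $\varepsilon$ if each recorded output is a function $\tilde f(\mathbf x)$ within $\varepsilon$ of $f(\mathbf x)$. A guarantee must then hold for every such $\tilde f$. Tolerance $0$ means exact outputs.

## 4 Limits of group robustness via reweighting

**Problem setup: a chain of layers.** Our example has a spurious attribute $a\in\{-1,1\}$ and four groups $(z,a)$. The minority event $z\ne a$ has probability $\rho$. The population is split into $m$ equally likely layers, and feature $x_i$ is nonzero only on layers $i-1$ and $i$. The core feature combines all the $x_i$.

For $i\ge2$, the feature $x_i$ receives coefficient zero as long as the weights on its two layers depend only on $a$. A layer can be reweighted more finely only after some model has used one of its features. Each round therefore exposes at most one new layer.

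**Theorem 1 (Uncertainty).** *Let $m\ge1$ be an integer with $180\gamma\rho m^2\le1$. There is a distribution $\mathcal D\in\mathcal C(\gamma,\rho)$ with $d=m+1$ such that the following hold for every $0\le\eta<1/2$.*

*(a) The inputs of maximum entropy under the unweighted least-squares model all lie in the minority groups.*

*(b) Every label-blind squared-loss scheme with $T$ rounds and exact outputs has worst-group accuracy at most $T/m$ and error at least $\rho(1-T/m)$.*

*(c) Features can be appended to $\mathcal D$ so that the following also holds. Suppose each model is a Bayesian linear regression with an isotropic Gaussian prior, and it records both its posterior mean and its posterior variance. Then every label-blind $T$-round scheme has worst-group accuracy at most $2T/m$.*

Parts (a) and (b) separate identification from debiasing. For example, take $\gamma=10^{-4}$, $\rho=0.005$ and $m=100$. The most uncertain samples identify the minority with perfect precision. Yet the least-squares version of END has worst-group accuracy at most 2%, for every threshold and every oversampling factor. Reaching 75% takes at least 75 rounds. Part (c) addresses the proposal to use epistemic uncertainty.

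We next allow label-dependent weights and other losses. For $K,R\ge1$, call a loss *$(K,R)$-regular* if each $\ell(\cdot,y)$ is twice continuously differentiable, has second derivative in $[1,K]$, and has its minimizer in $[-R,R]$. The squared loss $\frac12(f-y)^2$ is $(1,1)$-regular.

**Theorem 2 (All criteria).** *Consider a $T$-round scheme on $\mathcal D$ with tolerance $\varepsilon\in(0,1)$, in which every model uses some $(K,R)$-regular loss. Put $\kappa=K$ if the scheme is label-blind. Otherwise assume $\eta>0$ and put $\kappa=K/\eta$. For some admissible recorded outputs, the worst-group accuracy is at most*
$$C\,\frac{T\sqrt\kappa}{m}\,\log\frac{\kappa R}{\gamma\rho\varepsilon},$$
*where $C$ is an absolute constant.*

The noise rate enters for a simple reason. Among samples with the same record, weights based on $y$ can favor one clean class over the other by a factor of at most $1/\eta$.

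The theorem also covers cross-entropy, provided the fitted logits on positively weighted inputs stay in a fixed interval $[-L,L]$. Continuing the loss quadratically outside this interval leaves such fits unchanged. After rescaling, the continued loss is $(\cosh^2(L/2),L+2)$-regular.

## 5 Entropy-based refinement

**Overview.** We give two squared-loss schemes that match the lower bounds. The first uses only entropy to choose its weights. The second also uses the observed labels.

### 5.1 Using entropy alone

Start with a single cell containing all inputs. In each round, fit least squares separately on every cell. Then split each cell according to the recorded value of $|f|$ for its own model. After $T$ rounds, classify an input by the sign of the recorded output of the last model fitted on its cell.

**Theorem 3.** *For every distribution in $\mathcal C(\gamma)$, every $\eta<1/2$ and every tolerance $\varepsilon\le(1-2\eta)/(20T^2)$, this scheme has error at most $100/(\gamma T^2)$.*

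This rate is optimal among label-blind squared-loss schemes. When $\gamma T^2\ge1$, Theorem 1(b) with $m=2T$ and $\rho=1/(720\gamma T^2)$ forces error at least $1/(1440\gamma T^2)$.

### 5.2 Using the observed labels

Weighting by $y$ lets us run the same scheme as if one clean class were upweighted by a factor of order $1/\eta$. A cascade of such runs gives the next result.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $\rho\le\eta<1/2$ and $\varepsilon\le c(1-2\eta)\gamma\rho$. For every distribution in $\mathcal C(\gamma)$, a squared-loss scheme with tolerance $\varepsilon$ reaches error at most $\rho/8$ within $C\sqrt{\eta/(\gamma\rho)}\,\log^{5/2}(1/\rho)$ rounds.*

Error at most $\rho/8$ implies accuracy at least $3/4$ on every group. Taking $m=\lfloor(180\gamma\rho)^{-1/2}\rfloor$ in Theorems 1 and 2 gives the following corollary. Its lower bounds are trivial when $m=0$.

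**Corollary.** *Use squared loss and tolerance $c\gamma\rho$, for a small absolute constant $c>0$. The worst-case number of rounds needed for worst-group accuracy $3/4$ on $\mathcal C(\gamma,\rho)$ is:*

| Weights | Noise rate | Rounds |
|---|---|---|
| Label-blind | $0\le\eta\le0.4$ | $\Theta\big(1/\sqrt{\gamma\rho}\big)$ |
| Arbitrary | $\rho\le\eta\le0.4$ | $\sqrt{\eta/(\gamma\rho)}$, up to powers of $\log\frac1{\gamma\rho}$ |

## 6 Discussion

At a constant noise rate, replacing entropy by another output-based criterion saves at most a logarithmic factor in our setting. The limitation of END lies in having two stages, and JTT shares it.

A larger gain must come from leaving this setting. One could use weights that inspect $\mathbf x$ directly, or a loss with a large condition number. Some restriction on the loss is necessary, since one convex surrogate tailored to the noise rate learns margin halfspaces under symmetric noise (Diakonikolas et al., 2019, Appendix A). Our bounds do not cover the neural networks and the nonconvex MAE objective used in the experiments of Oh et al.

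Our results are worst-case and at the population level. The upper bounds may train exponentially many models and return a nonlinear classifier, so they show tightness rather than give a practical method. We leave open the optimal number of rounds for label-dependent weights when $\eta<\rho$.

# Appendix

## A Formal construction and proofs

- A.1 defines the hard distribution, and A.2 gives its basic properties.
- A.3 and A.4 prove the lower bounds.
- A.5 and A.6 prove the upper bounds.

We write $\theta=1-2\eta$, so that $\mathbb E[y\mid\mathbf x]=\theta z$. The norm $\|\cdot\|$ is the $L^2$ norm, and $C$ denotes absolute constants.

### A.1 The chain dataset

Let
$$N=\lfloor1/\gamma\rfloor-2,\qquad M=6m,\qquad \pi=\frac{\rho M^2}{N(N+1)}.$$
Then $N\ge2$ and $N\gamma>N/(N+3)\ge2/5$. Hence $(N+1)\pi=36\rho m^2/N\le1/2$.

Draw independently a uniform sign $a$, a uniform layer $I\in\{1,\dots,m\}$, and a type from the table below. The type determines three numbers $s,B,A$.

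| Type | Probability | $s$ | $B$ | $A$ |
|---|---|---|---|---|
| neutral | $1-\rho-(N+1)\pi$ | $1$ | $0$ | $0$ |
| low | $N\pi$ | $1$ | $-1$ | $-1$ |
| high | $\pi$ | $1$ | $N$ | $N$ |
| minority | $\rho$ | $-1$ | $-M$ | $M$ |

For $1\le i\le m$, put
$$\psi_i=B\,\mathbf 1_{I=i}+A\,\mathbf 1_{I=i-1},\qquad x_i=a\psi_i .$$
The distribution $\mathcal D$ has input $\mathbf x=(a,x_1,\dots,x_m)$ and clean label $z=as$. Its groups $(z,a)$ have masses $\rho/2$ or $(1-\rho)/2$, and the group is independent of $I$.

An affine model $f=\beta_0+\beta_*a+\sum_i b_ix_i$ can be written as
$$f=c_a+au,\qquad c_a=\beta_0+\beta_*a,\qquad u=\sum_i b_i\psi_i=b_IB+b_{I+1}A, \tag{1}$$
where $b_{m+1}=0$.

**Proposition 1.** $\mathcal D\in\mathcal C(\gamma,\rho)$.

*Proof.* Let $h=2\gamma a+\sum_i b_ix_i$ with $b_i=(m+1-i)\gamma/(2m)$. On layer $i$ we have $v:=b_i+b_{i+1}\in(0,\gamma)$ and $M(b_i-b_{i+1})=3\gamma$. On the four types, $zh$ therefore equals $2\gamma$, $2\gamma-v$, $2\gamma+Nv$ and $\gamma$. All four values lie in $[\gamma,1]$, because $(N+2)\gamma\le1$. ∎

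### A.2 Basic lemmas

**Lemma 1.** *We have $\mathbb E[AB]=0$, and $\mathbb E[\psi_j\psi_k]=0$ for $j\ne k$. For $k\ge2$ and every function $\varphi$, we have $\mathbb E[\varphi(s)\psi_k]=0$.*

*Proof.* First, $\mathbb E[AB]=N(N+1)\pi-\rho M^2=0$. For $j<k$, the product $\psi_j\psi_k$ vanishes unless $k=j+1$, when it equals $AB\,\mathbf 1_{I=j}$.

For $k\ge2$, $\mathbb E[\varphi(s)\psi_k]=\frac1m\mathbb E[\varphi(s)(A+B)]$. The low and high types cancel, and $A+B=0$ on the other two. ∎

**Lemma 2.** *Let $k\ge2$, and let $w$ be a label-blind weight that equals a single function of $a$ on layers $k-1$ and $k$. Then $\mathbb E[w\,x_kv]=0$ for $v\in\{1,a,y\}$ and for $v=x_j$ with $j\ne k$. In particular, the least-squares fit has $b_k=0$.*

*Proof.* Since $x_k$ vanishes off these two layers, we may replace $w$ by that function of $a$ everywhere. We may also replace $y$ by $\theta as$. Each expectation then factors into an expectation over $a$ and one of the zero expectations in Lemma 1.

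The objective thus depends on $b_k$ only through the term $\frac12b_k^2\,\mathbb E[wx_k^2]$. So its least-norm minimizer has $b_k=0$. ∎

Call a set of layers *hidden* if, on their union, the record is a function of $a$.

**Lemma 3.** *If all but $k$ layers are hidden at the end of a scheme, its worst-group accuracy is at most $k/m$ and its error is at least $\rho(1-k/m)$.*

*Proof.* For each value of $a$, the classifier is constant on the hidden layers. It is therefore wrong on all hidden samples from one of the two groups with that attribute. This group has mass at least $\rho/2$, and a fraction $1-k/m$ of it is hidden. ∎

### A.3 Proof of Theorem 1

**Part (a).** Lemma 2 gives $b_k=0$ for $k\ge2$, and symmetry in $a$ gives $\beta_0=0$. Write the fit as $\theta(ca+bx_1)$. We have
$$\mathbb EB=-\rho M,\qquad \mathbb E[sB]=\rho M,\qquad \mathbb EB^2=2\rho M^2.$$
The normal equations therefore read
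$$bM=\frac{1+c}2,\qquad c=1-2\rho+\frac{\rho(1+c)}{2m}.$$
They give $1-2\rho\le c<1$ and $0<b<1/6$.

On the minority type in layer 1, $|f|/\theta=(1-c)/2\le1/4$. Everywhere else, $|f|/\theta\ge c-b>1/3$. Entropy decreases with $|f|$, which proves (a).

**Part (b).** We show by induction that the layers $I>t$ are hidden after $t$ rounds. The record is empty when $t=0$.

If the claim holds for $t$, Lemma 2 gives $b_k=0$ for all $k\ge t+2$ in every model of round $t+1$. By (1), each such model equals $c_a$ on the layers $I>t+1$. This completes the induction, and Lemma 3 proves (b).

**Part (c).** Let $\bar{\mathbf x}=(1,\mathbf x)$ and $\Sigma=\mathbb E[w\bar{\mathbf x}\bar{\mathbf x}^\top]+\nu\,\mathrm{Id}$, where $\nu>0$ is set by the prior. The posterior mean at $\mathbf x$ is $\bar{\mathbf x}^\top\Sigma^{-1}\mathbb E[wy\bar{\mathbf x}]$. The posterior variance is proportional to $\bar{\mathbf x}^\top\Sigma^{-1}\bar{\mathbf x}$.

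Put $\sigma^2=\mathbb E[A^2+B^2]$, and choose an integer $n\ge1$ with $(n+1)\sigma^2\ge\max(A^2+B^2)$. Define a function $g\ge0$ of the type by
$$A^2+B^2+ng^2=(n+1)\sigma^2. \tag{2}$$
Then $\mathbb Eg^2=\sigma^2$. Draw independent uniform signs $\xi_1,\dots,\xi_n$, and append the features $v_{ik}=\xi_k\,g\,\mathbf 1_{I=i}$ for $i\le m$ and $k\le n$. The core feature is unchanged.

We claim that after $t$ rounds the record does not depend on $\xi$, and the layers $t<I\le m-t$ are hidden. This is trivial for $t=0$. Assume it for $t$, and consider a model in round $t+1$.

Its weights do not depend on $\xi$. So, in the weighted inner product, each $v_{ik}$ is orthogonal to $y$ and to every other coordinate. It contributes nothing to the mean, and it contributes $v_{ik}^2/(\mathbb E[wv_{ik}^2]+\nu)$ to $\bar{\mathbf x}^\top\Sigma^{-1}\bar{\mathbf x}$. Hence neither output depends on $\xi$.

Now let $t+1<i\le m-t-1$, so that layers $i-1,i,i+1$ are hidden. Let $W$ be the average over $a$ of the weight on the hidden layers. By Lemma 2, $x_i$ and $x_{i+1}$ are also orthogonal to $y$ and to every other coordinate. These two features and the $v_{ik}$ all have weighted second moment $W\sigma^2/m$. Apart from $1$ and $a$, no other coordinate is nonzero on layer $i$.

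The mean on layer $i$ is therefore $c_a$. By (2), $\bar{\mathbf x}^\top\Sigma^{-1}\bar{\mathbf x}$ there equals a fixed quadratic form in $(1,a)$ plus the constant
$$\frac{(n+1)\sigma^2}{W\sigma^2/m+\nu}.$$
This proves the claim, and Lemma 3 applies with $k=2T$. ∎

### A.4 Proof of Theorem 2

The coefficients on hidden layers need no longer vanish. We show that they are bounded and that their effect decays geometrically along the chain.

**Lemma 4.** *For any weights and any $(K,R)$-regular loss, the fit on $\mathcal D$ satisfies $|u|\le U:=CR(\gamma\rho)^{-6}$.*

*Proof.* We use the following consequence of the Cauchy–Binet formula (Ben-Tal and Teboulle, 1990). If a linear system has full column rank, then its least-squares solution under any positive row weights is a convex combination of the solutions of its nonsingular square subsystems.

*Reduction to square systems.* At a positively weighted input $\mathbf x$, the conditional weighted loss is strongly convex, with a minimizer $t_{\mathbf x}\in[-R,R]$. Its derivative at $f(\mathbf x)$ is a positive multiple of $f(\mathbf x)-t_{\mathbf x}$. So $f$ also solves a weighted least-squares problem for the equations $f(\mathbf x)=t_{\mathbf x}$.

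In both problems, the minimizers are the affine functions that agree with $f$ on these inputs. The least-norm minimizer is a limit of ridge solutions. It therefore suffices to bound the solution of any nonsingular square system made of equations $f(\mathbf x)=t_{\mathbf x}$ and equations that set one coefficient to zero.

*The form of the system.* Divide each equation by $1$, $N$ or $M$ so that its coefficients on $b=(b_1,\dots,b_m)$ lie in $\{0,\pm1\}$. At most two of them are nonzero. Its coefficients on $\beta=(\beta_0,\beta_*)$ are then multiples of $1/(NM)$ in $[-1,1]$, and its right side lies in $[-R,R]$. Order the equations as
$$Pb+Q\beta=t,\qquad P'b+Q'\beta=t',$$
with $P$ an invertible $m\times m$ matrix.

The entries of $P^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$. To see this, delete one row of $P$. The remaining homogeneous equations have the form $b_i=\pm b_k$ or $b_i=0$. Their solution space is one-dimensional and closed under taking coordinatewise signs, so it is spanned by a $\{0,\pm1\}$ vector. The deleted row takes the value $\pm1$ or $\pm2$ on this vector. Dividing the vector by this value gives the corresponding column of $P^{-1}$.

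*The bound.* The invertible $2\times2$ matrix $Z=Q'-P'P^{-1}Q$ thus has entries of size at most $2m+1$ that are multiples of $1/(2NM)$. Hence $|\det Z|\ge(2NM)^{-2}$. Entrywise,
$$\beta=Z^{-1}(t'-P'P^{-1}t)=O(Rm^2N^2M^2),\qquad b=P^{-1}(t-Q\beta)=O(Rm^3N^2M^2).$$
By (1), $|u|=O(Rm^3N^3M^3)$. Finally, use $N\le1/\gamma$ and $M=6m\le(\gamma\rho)^{-1/2}$. ∎

The next lemma is an energy form of the classical decay estimate for inverses of band matrices (Demko et al., 1984).

**Lemma 5.** *There is an integer $n\le C\sqrt\kappa\log\frac{\kappa R}{\gamma\rho\varepsilon}$ with the following property. If the layers $I\ge j$ are hidden, where $j\ge1$, then every model in the next round has $|u|\le\varepsilon$ on the layers $I\ge j+n$.*

*Proof.* On the hidden layers, the weight has the form $w(a,y)$. Put
$$\phi_{a,s}(v)=\mathbb E[w(a,y)\ell(v,y)\mid a,s].$$
For $k>j$, stationarity in $b_k$ gives $\mathbb E[\phi'_{a,s}(c_a+au)\,a\psi_k]=0$. Lemma 1 gives $\mathbb E[\phi'_{a,s}(c_a)\,a\psi_k]=0$. Subtracting,
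$$\mathbb E[\omega u\psi_k]=0\quad(k>j),\qquad\text{where }\ \omega=\mathbb E_a\int_0^1\phi''_{a,s}(c_a+\tau au)\,d\tau. \tag{3}$$
Here $\omega$ is a function of the layer and the type.

In the label-blind case, put $W=\mathbb E_aw(a)$. Otherwise put $W=\eta\,\mathbb E_a\max_yw(a,y)$. Each value of $y$ has conditional probability at least $\eta$, so in both cases $W\le\omega\le\kappa W$.

If $W=0$, the hidden layers carry no weight. The least-norm rule then gives $b_k=0$ for $k>j$, and we are done. Otherwise rescale the weights so that $W=1$.

Let $E_i=\mathbb E[\omega u^2\mid I=i]$ and $S_i=\sum_{k\ge i}E_k$. Since $\omega\ge1$ and $\mathbb E[AB]=0$,
$$E_i\ge b_i^2\,\mathbb EB^2+b_{i+1}^2\,\mathbb EA^2. \tag{4}$$

Fix $j\le i<m$. The function $\sum_{k>i}b_k\psi_k$ equals $u$ on the layers above $i$, equals $b_{i+1}A$ on layer $i$, and vanishes below. Multiply (3) by $b_k$ and sum over $k>i$. Cauchy–Schwarz and (4) give
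$$S_{i+1}=-\mathbb E[\omega u\,b_{i+1}A\mid I=i]\le\sqrt{E_i}\sqrt{\kappa\,b_{i+1}^2\mathbb EA^2}\le\sqrt\kappa\,(S_i-S_{i+1}).$$
Thus $S_{i+1}\le S_i/(1+\kappa^{-1/2})$.

By Lemma 4, $S_j\le m\kappa U^2$. On the neutral type $u=0$, and every other type has probability at least $\rho\gamma^2$. On the layers $I\ge j+n$ we therefore have, pointwise,
$$u^2\le\frac{m\kappa U^2}{\rho\gamma^2}\,\exp\Big(-\frac n{2\sqrt\kappa}\Big).$$
This is at most $\varepsilon^2$ for an $n$ of the stated size. ∎

*Proof of Theorem 2.* For each model in round $t$, record $c_a$ on the layers $I>tn$ and the exact output elsewhere. This defines a function of $\mathbf x$. Indeed, $\mathbf x$ determines the layer unless the type is neutral, and in that case the exact output is $c_a$.

By induction and Lemma 5, these outputs are within tolerance, and the layers $I>tn$ are hidden after round $t$. Lemma 3 bounds the worst-group accuracy by $Tn/m$. ∎

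### A.5 Proof of Theorem 3

Let $\mathcal P_t$ be the partition after round $t$, and let $\mathbb E_t$ denote conditional expectation given $\mathcal P_t$. Let $F_t$ be the function that equals, on each cell of $\mathcal P_{t-1}$, the affine least-squares fit to $z$ on that cell. The model trained on the cell equals $\theta F_t$ there.

Put $F_0=0$ and $L_t=\mathbb E(z-F_t)^2$, so that $L_0=1$. Since $F_{t-1}$ is affine on each cell of $\mathcal P_{t-1}$, orthogonality gives
$$L_t=\mathbb E[1-F_t^2],\qquad \|F_t-F_{t-1}\|^2=L_{t-1}-L_t. \tag{5}$$

Let $\zeta=2\varepsilon/\theta\le1/(10T^2)$. Put $G_0=0$ and $G_t=(|\tilde f|+\varepsilon)/\theta$, where $\tilde f$ is the recorded output of the cell's model in round $t$. Then $G_t$ is $\mathcal P_t$-measurable, and $|F_t|\le G_t\le|F_t|+\zeta$.

**Step 1: a martingale bound.** The sequence $\mu_t=\mathbb E_t[zh]$ is a martingale with values in $[\gamma,1]$. Put $q_t=\|(\mu_t-\mu_{t-1})/\mu_{t-1}\|$. For $u,v\in(0,1]$,
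$$\frac1v-\frac1u+\frac{v-u}{u^2}=\frac{(v-u)^2}{u^2v}\ge\frac{(v-u)^2}{u^2}.$$
Set $u=\mu_{t-1}$ and $v=\mu_t$, take expectations, and sum over $t$. This gives
$$\sum_tq_t^2\le1/\gamma. \tag{6}$$

**Step 2: one round.** On each cell, the residual $z-F_t$ is orthogonal to $h$. Since $zh>0$ and $zF_t\le G_t$,
$$0=\mathbb E_{t-1}[(1-zF_t)\,zh]\ge\mathbb E_{t-1}[(1-G_t)\mu_t].$$
Because $\mathbb E_{t-1}[\mu_t-\mu_{t-1}]=0$, this rearranges to
$$\mu_{t-1}\,\mathbb E_{t-1}[1-G_t]\le\mathbb E_{t-1}[(G_t-G_{t-1})(\mu_t-\mu_{t-1})].$$
Divide by $\mu_{t-1}$ and take expectations. On the left, use $1-G_t\ge(1-F_t^2)/2-\zeta$. On the right, use $|G_t-G_{t-1}|\le|F_t-F_{t-1}|+\zeta$ and Cauchy–Schwarz. With (5), we obtain
$$L_t/2-\zeta\le\big(\sqrt{L_{t-1}-L_t}+\zeta\big)\,q_t. \tag{7}$$

**Step 3: many rounds.** Sum (7) over $t=j+1,\dots,j+k$. The sequence $L_t$ is nonincreasing, so Cauchy–Schwarz and (6) give
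$$k(L_{j+k}/2-\zeta)\le\sqrt{L_j/\gamma}+\zeta\sqrt{k/\gamma}.$$
Hence
$$L_{j+k}\le\frac2k\sqrt{\frac{L_j}\gamma}+\frac{4\zeta}\gamma. \tag{8}$$

We claim that $L_t\le90/(\gamma t^2)$ for $1\le t\le T$. This is clear for $t=1$. For $t\ge2$, take $j=\lfloor t/2\rfloor$ and $k=\lceil t/2\rceil$, so that $jk\ge2t^2/9$. By induction and (8),
$$L_t\le\frac{9\sqrt{90}+0.4}{\gamma t^2}\le\frac{90}{\gamma t^2}.$$

Finally, a mistake implies $zF_T\le\varepsilon/\theta\le0.05$, and hence $(z-F_T)^2\ge0.95^2$. The error is therefore at most $L_T/0.95^2\le100/(\gamma T^2)$. ∎

### A.6 Proof of Theorem 4

Put
$$\Lambda=\frac{\eta^2+(1-\eta)^2}{2\eta(1-\eta)},\qquad\text{so that}\qquad\max\Big\{1,\frac1{4\eta}\Big\}\le\Lambda\le\frac1\eta .$$

**Lemma 6.** *Let $S$ be a set of positive mass determined by the current record, and let $\lambda\in[1,\Lambda]$ and $\delta\in(0,1)$. Restrict the distribution to $S$, multiply the mass of one clean class by $\lambda$, and normalize. In $T_0=\lceil10/\sqrt{\gamma\delta}\rceil$ further rounds, a scheme obtains a classifier with error at most $\delta$ on this tilted distribution, provided $\varepsilon\le\theta/(40T_0^2)$.*

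*Proof.* By symmetry, suppose the class is $z=-1$. Give weight $1$ to $y=1$ and weight $k\in[1,(1-\eta)/\eta]$ to $y=-1$. Up to an additive constant, the objective is a least-squares objective in which the two clean classes have weights and targets
$$W_+=1-\eta+\eta k,\qquad t_+=\frac{1-\eta-\eta k}{W_+}\ge0,$$
$$W_-=\eta+(1-\eta)k,\qquad t_-=\frac{\eta-(1-\eta)k}{W_-}\le-\theta .$$
As $k$ varies, $W_-/W_+$ moves continuously from $1$ to $\Lambda$. Choose $k$ so that this ratio is $\lambda$.

On any cell inside $S$, the fitted model equals $\frac{t_++t_-}2+\frac{t_+-t_-}2F$, where $F$ is the fit to $z$ under the tilted distribution. The recorded output therefore determines $F$ to within $2\varepsilon/\theta$. The tilted distribution lies in $\mathcal C(\gamma)$, so Theorem 3 applies to it with noise rate zero. ∎

*Proof of Theorem 4.* We use a cascade of filters, in the manner of Viola and Jones (2001). Set
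$$\alpha=\rho/8,\qquad J=\lceil\log_2\Lambda\rceil+1,\qquad\delta=\min\Big\{\frac1{8J},\frac{\alpha\Lambda}8\Big\}.$$

An *epoch* starts from the set of inputs not yet classified. By symmetry, suppose its more frequent clean class is $+1$. We filter this set $J$ times.

At each step, let $p_+\ge p_-$ be the two class masses in the current set. Apply Lemma 6 to the negative class with $\lambda=\min\{\Lambda,p_+/p_-\}$, and keep the inputs classified as positive. The tilted mass before normalization is at most $2p_+$. So the new masses satisfy
$$p_+'\ge(1-2\delta)p_+,\qquad p_-'\le\frac{2\delta p_+}\lambda,\qquad\frac{p_-'}{p_+'}\le4\delta\max\Big\{\frac{p_-}{p_+},\frac1\Lambda\Big\}.$$

Since $4\delta\le1/2$, the ratio $p_-/p_+$ stays at most $1$, and it is at most $1/\Lambda$ after $J-1$ steps. After $J$ steps it is at most $4\delta/\Lambda\le\alpha/2$. The surviving set holds at least a fraction $(1-2\delta J)/2\ge3/8$ of the epoch's starting mass. Classify it as $+1$, and pass the rest to the next epoch.

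After $\lceil3\log(2/\alpha)\rceil$ epochs, the unclassified mass is at most $\alpha/2$. Label it arbitrarily. The mistakes on the classified sets have total mass at most $\alpha/2$, so the error is at most $\alpha$.

It remains to count rounds. Since $\eta\ge\rho$, we have $J=O(\log(1/\rho))$ and
$$1/\delta\le8J+256\eta/\rho\le C\min\{J\eta/\rho,\ 1/\rho\}.$$
The second bound gives $T_0^2=O(1/(\gamma\rho))$, so the assumed tolerance suffices for Lemma 6. The first bound shows that the total number of rounds is
$$O\big(J\,T_0\log(1/\rho)\big)=O\Big(\sqrt{\eta/(\gamma\rho)}\,\log^{5/2}(1/\rho)\Big).\qquad∎$$
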